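\documentclass[floatfix,aps,pre]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{A memoryless TAP equation for the stable states reached by\\
mean-field kinetic Ising networks of any symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study parallel Glauber dynamics on random networks with any degree of
coupling symmetry, either Gaussian or diluted with diverging connectivity.
Suppose that the single-spin magnetizations approach a limit with
square-summable error, and approach the same limit in the same way after
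small perturbations. We prove that, at any temperature, the limit then solves
an asymptotically exact TAP equation without memory, in which one scalar
function replaces $\tanh$ and its mean slope replaces the equilibrium
susceptibility. A de~Almeida--Thouless inequality holds automatically, and an
iteration of the equation converges to the magnetizations at least as fast as
the dynamics, up to a factor $\sqrt2$. For every degree of symmetry we verify
the assumption, for the true stationary state, at weak coupling and, in the
Gaussian model, at any coupling in a strong enough field.
\end{abstract}

\maketitle

\section{Introduction}

In the high-temperature phase of the Sherrington--Kirkpatrick model, the
magnetizations of a given sample can be found without sampling. They solve the
equations of Thouless, Anderson and Palmer (TAP)~\cite{TAP,Talagrand,ABSY},
\begin{equation}
m_i=\tanh\Big(\theta_i+\sum_jJ_{ij}m_j-\beta^2(1-q)\,m_i\Big),
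\qquad q=\frac1N\sum_im_i^2 ,
\label{eq:classical}
\end{equation}
where the couplings have variance $\beta^2/N$. Bolthausen gave an iteration
for these equations which converges up to the de~Almeida--Thouless
line~\cite{AT,Bolthausen}. Chen and Tang showed that it finds the Gibbs
magnetizations under a concentration assumption on the
overlap~\cite{ChenTang}. Equation~(\ref{eq:classical}) uses equilibrium twice.
The function $\tanh$ comes from the Gibbs weight, and $1-q$ is a
susceptibility evaluated by the fluctuation-dissipation theorem.

Neither ingredient is available once $J_{ij}\neq J_{ji}$. Expanding to second
order in the couplings gives the ``dynamic TAP''
equations~\cite{KappenSpanjers,RoudiHertz}. M\'ezard and Sakellariou found the
exact equations for independent $J_{ij}$ and $J_{ji}$~\cite{MS}. At
intermediate symmetry both are approximations~\cite{SRMH}, and so is the
time-factorized dynamic cavity method~\cite{NeriBolle,AM}. The difficulty is
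that a spin feels the echo of its whole past through the reciprocal links.
Aurell and Mahmoudi, who compared these methods on diluted networks, pointed
out that a proper non-equilibrium TAP theory needs a substitute for
fluctuation-dissipation, and left its construction open~\cite{AM}.

We construct such a theory for the steady states of highly connected random
networks. Let $k\in[-1,1]$ be the correlation of $J_{ij}$ with $J_{ji}$. We
assume that the dynamics \textit{settles}: the magnetizations converge with
square-summable error, also after small perturbations, to one and the same
vector $m$ (Definition~\ref{def:settle}). We prove that, in mean square as
$N\to\infty$,
\begin{equation}
m_i=f\Big(\theta_i+\sum_jJ_{ij}m_j-k\beta^2\chi\,m_i\Big).
\label{eq:main}
\end{equation}
All memory effects are absorbed in one function $f$, which depends neither on
the site nor on the sample, and $\chi$ is the mean slope of $f$. The same
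assumption implies the stability inequality $\beta^2\E f'^2\le1$ and the
convergence to $m$ of a Bolthausen-type iteration of~(\ref{eq:main}). These
implications hold at every temperature. We verify the assumption for all $k$
at weak coupling and, for Gaussian couplings, at every $\beta$ in a strong
field. In those cases~(\ref{eq:main}) is an unconditional statement about the
stationary distribution.

Asymmetric networks have been treated in several other ways. Dynamical
mean-field theory reduces ensemble averages to one spin with coloured noise
and a retarded self-interaction~\cite{CS,EO}, and it is customary there to
split off a static part of the noise. The extended Plefka expansion gives
single-sample equations which retain the memory~\cite{BBOR}; further
approximate closures are surveyed in~\cite{AMS}. Recent work on stationarity
in non-reciprocal spin glasses concerns spherical spins~\cite{GL,AB}. The
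closest analogues of~(\ref{eq:main}) describe fixed points of noiseless
replicator and Lotka--Volterra systems~\cite{OD,GHN}. They have the same
reaction term, but their nonlinearity can be read off from the equation of
motion. In our case the spins never stop moving, and the main task is to show
that a function $f$ exists at all.

Section~\ref{sec:model} defines the model. Section~\ref{sec:finite} puts the
known finite-time theory in the form we need, and Section~\ref{sec:memory}
removes the memory. The three theorems are in Section~\ref{sec:results}, and
Section~\ref{sec:conclusion} lists what remains open. The longer calculations
are in the appendices.

\section{Parallel dynamics on partially symmetric networks}
\label{sec:model}

There are $N$ spins $\sigma_i=\pm1$. The coupling from $j$ to $i$ is $J_{ij}$,
with $J_{ii}=0$, and the inverse temperature is absorbed in the couplings and
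fields. The parallel Glauber rule is
\begin{equation}
\sigma_i(t+1)=\sgn\big(h_i(t)+L_i(t)\big),\qquad
h_i(t)=\theta_i+\sum_jJ_{ij}\sigma_j(t).
\label{eq:glauber}
\end{equation}
The thermal noises $L_i(t)$ are independent and logistic,
$\mathbb P(L\le x)=(1+\tanh x)/2$, so the new spin has conditional mean
$\tanh h_i(t)$. The fields $\theta_i$ are independent copies of a bounded
random variable $\theta$, which may be constant. The initial configuration
$\xi$ consists of independent fair signs. Fields, couplings, initial spins and
noises are mutually independent.

The pairs $(J_{ij},J_{ji})$, $i<j$, are independent and come from one of two
ensembles.
\begin{itemize}
\item \textit{Gaussian.} Each pair is centred Gaussian, with variances
$\beta^2/N$ and correlation $k\in[-1,1]$.
\item \textit{Diluted.} The graph is that of~\cite{AM}. A link is present with
probability $c/N$, and given this, the reverse link is present with
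probability $\epsilon+(1-\epsilon)c/N$. Links carry $\pm\beta/\sqrt c$, with
one fair sign per pair. We let $c\to\infty$ with $N$, arbitrarily slowly and
with $c/N\to0$, and we put $k=\epsilon$.
\end{itemize}

We write $\|x\|_N^2=N^{-1}\sum_ix_i^2$, and functions act on vectors
coordinatewise. Limits of random quantities as $N\to\infty$ are in
probability. In both ensembles $J=J'+J''$ where, with probability tending to
one,
\begin{equation}
\|J'\|_{\rm op}\le C\beta,\qquad
\frac1N\sum_i\Big(\sum_j|J''_{ij}|\Big)^2=o(1),
\label{eq:bounded}
\end{equation}
with $C$ an absolute constant (Appendix~\ref{app:limit}). In particular
$\|Jx\|_N\le C\beta\|x\|_N+o(1)$, uniformly over vectors with bounded entries.

Let $m(t)$ be the average of $\sigma(t)$ over the thermal noise alone. For an
integer $T\ge1$ and $0\le\delta<1$, the \textit{$(T,\delta)$-perturbation}
reverses each initial spin independently with probability $\delta$, and adds
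independent $\mathcal N(0,\delta^2)$ variables to the $h_i(t)$ with $t<T$. Let
$m^{T,\delta}(t)$ be the thermal average with the perturbation held fixed.

\begin{definition}
\label{def:settle}
For a random vector $m\in[-1,1]^N$ put
$a_{T,\delta}(t)=\limsup_N\E\|m^{T,\delta}(t)-m\|_N$, and write $a(t)$ when
$\delta=0$. The dynamics \emph{settles at $m$} if for every $T$ there is
$\delta_T\in(0,1)$ such that
\begin{equation}
\sum_{t\ge0}\ \sup_{0\le\delta\le\delta_T}a_{T,\delta}(t)^2<\infty .
\label{eq:settle}
\end{equation}
\end{definition}

This condition is local. It does not exclude other metastable states, and it
does not assume that $m$ is the same for different initial configurations.

\section{Mean-field theory at finite times}
\label{sec:finite}

\subsection{The couplings as an operator}

For large $N$ a vector is represented by a random variable, its value at a
typical site. We use a probability space which carries the \textit{local
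data} of one site: $\theta$, $\xi$, the variables defining the perturbations,
and a countable supply of further signs and logistic noises. The space also
carries a linear map $Z:L^2\to L^2$ whose values are centred, jointly Gaussian
and jointly independent of the local data, with
\begin{equation}
\E[Zx\,Zx']=\beta^2\,\E[xx'].
\end{equation}
To construct it, let $\mathcal F_0$ be generated by the local data. Given
$\mathcal F_n$, define $Z$ on $L^2(\mathcal F_n)\ominus L^2(\mathcal F_{n-1})$
(on all of $L^2(\mathcal F_0)$ if $n=0$) by a new independent Gaussian family,
and adjoin this family to get $\mathcal F_{n+1}$. Then pass to the closure. We
write $\|x\|$ for the $L^2$ norm.

Let $Z^*$ be the adjoint of $Z$. Suppose $x$ is a function of the local data
and of $Zx_1,\dots,Zx_n$. If $v$ is orthogonal to every $x_l$, then $Zv$ is
independent of $x$. Hence $Z^*x$ lies in the span of the $x_l$. If the
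function is smooth after averaging over the local data, Gaussian integration
by parts gives
\begin{equation}
Z^*x=\beta^2\sum_l\E\Big[\frac{\partial x}{\partial(Zx_l)}\Big]\,x_l .
\label{eq:stein}
\end{equation}
The matrix $J$ is represented by the sum of a cavity field and a reaction
term,
\begin{equation}
\cJ=Z+kZ^*,\qquad \|\cJ\|\le2\beta .
\end{equation}

A \textit{computation} produces finitely many vectors $x_1,\dots,x_n$ as
follows. It first performs finitely many steps of finitely many runs
of~(\ref{eq:glauber}), with independent thermal noises. Each run is either
unperturbed or subject to one given perturbation. It then forms further
vectors by applying bounded continuous functions coordinatewise to $\theta$,
to fresh random signs, and to earlier vectors $x_l$ and $Jx_l$.

\begin{lemma}
\label{lem:limit}
In both ensembles, the empirical law of
$\big(\theta_i,x_{l,i},(Jx_l)_i\big)_{l\le n}$ converges weakly to the law of
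$(\theta,x_l,\cJ x_l)_{l\le n}$. The limit variables are obtained by doing the
same computation on the local data with $\cJ$ in place of $J$.
\end{lemma}

This is a version of the state evolution of~\cite{Bolthausen,BM,GHN}, and a
proof is given in Appendix~\ref{app:limit}. We also use the following
extension. Suppose a vector $v\in[-1,1]^N$ is approximated arbitrarily well,
in the sense of $\limsup_N\E\|\cdot\|_N$, by averages of computed vectors
whose limits tend to $\nu$ in $L^2$. Then $(v,Jv)$ may be added to the list in
Lemma~\ref{lem:limit}, with limit $(\nu,\cJ\nu)$. This follows
from~(\ref{eq:bounded}) and $\|\cJ\|\le2\beta$. We then say that $\nu$
\textit{represents} $v$.

\subsection{The single-spin process}

Consider copies $\sigma^a(t)$, $a=1,2,\dots$, of the limit dynamics, which
differ only in their thermal noises. They share the initial spin $\sigma(0)$
and the external fields $\theta(t)$, both possibly perturbed.

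\begin{lemma}
\label{lem:single}
The averages $K^{-1}\sum_{a\le K}\sigma^a(t)$ converge in $L^2$ to a variable
$\mu(t)$, which represents the thermal average of $\sigma(t)$. Put
$y(t)=\theta(t)+Z\mu(t)$ and $w^a(t)=Z(\sigma^a(t)-\mu(t))$. The processes
$w^a$ are independent, identically distributed, and independent of $y$ and the
local data. There are deterministic functions $\Phi_t$ such that
\begin{align}
\sigma^a(t+1)&=\sgn\Big(y(t)+w^a(t)+k\beta^2\sum_{s<t}R(t,s)\sigma^a(s)
+L^a(t)\Big),\label{eq:single}\\
\mu(t)&=\E[\sigma^a(t)\mid\sigma(0),y]
=\Phi_t\big(\sigma(0),y(0),\dots,y(t-1)\big),\label{eq:Phi}
\end{align}
where $R(t,s)=\E\,\partial\Phi_t/\partial y(s)$. For either initial spin and
any two deterministic input sequences,
\begin{equation}
|\Phi_t(\sigma(0),y)-\Phi_t(\sigma(0),\tilde y)|^2
\le\sum_{s<t}|y(s)-\tilde y(s)|^2 .
\label{eq:lip}
\end{equation}
\end{lemma}

\begin{pf}
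We use induction, starting from $\mu(0)=\sigma(0)$. Suppose that up to time
$t$ the copies obey~(\ref{eq:single}) and are, given $\sigma(0)$ and
$y(0),\dots,y(t-1)$, independent and identically distributed with means
$\mu(s)$. The differences $\sigma^a(s)-\mu(s)$, $s\le t$, are then orthogonal
to all $\mu(r)$, $r\le t$, and to the differences of the other copies. Their
Gram matrix does not depend on $a$. Applying $Z$ gives the stated properties
of $w^a$ up to time $t$.

Averaging over the logistic noise makes $\sigma^a(t)$ a smooth function of the
inputs $y(s)+w^a(s)=\theta(s)+Z\sigma^a(s)$. So~(\ref{eq:stein}) gives
$Z^*\sigma^a(t)=\beta^2\sum_{s<t}R(t,s)\sigma^a(s)$, which
is~(\ref{eq:single}) at the next step. Define $\Phi_{t+1}$ by
running~(\ref{eq:single}) with a prescribed sequence $y$ and averaging over
$w^a$ and $L^a$. This closes the induction. An average of $K$ copies has mean
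square error at most $1/K$, both in the limit and at finite $N$, which gives
the first assertion.

For~(\ref{eq:lip}), fix $w^a$. The Kullback--Leibler divergence between single
spins in fields $h$ and $\tilde h$ is at most $(h-\tilde h)^2/2$. By the chain
rule, the divergence between the two path laws is at most
$\frac12\sum_s|y(s)-\tilde y(s)|^2$. Pinsker's inequality and an average over
$w^a$ finish the proof.
\end{pf}

Equations~(\ref{eq:single}) and~(\ref{eq:Phi}) form a closed recursion which
depends only on $\beta$, $k$ and the law of the local data. It is the process
of Eissfeller and Opper~\cite{EO}, with the noise divided into a part common
to all copies and a private part.

\section{Removing the memory}
\label{sec:memory}

By~(\ref{eq:Phi}), a magnetization depends on the whole history of its mean
cavity field. At low temperature we have no estimate on the decay of $R(t,s)$,
so we cannot argue that the single-spin process forgets. We use two other
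facts. The late part of the history has little effect by~(\ref{eq:lip}), whose
constant does not grow with $t$. The early part has no effect, because a
Gaussian perturbation, however small, reaches every early history with
positive density.

From now on $\mu(t)$ refers to the unperturbed dynamics.

\begin{lemma}
\label{lem:static}
Suppose the dynamics settles at $m$. Then $\mu(t)$ converges in $L^2$ to a
variable $\mu$ which represents $m$, and $\|\mu(t)-\mu\|\le a(t)$. There is a
measurable $f:\mathbb R\to[-1,1]$ such that
\begin{equation}
\mu=f(\theta+Z\mu).
\label{eq:fixed}
\end{equation}
\end{lemma}

\begin{pf}
Fix $T$ and $0<\delta\le\delta_T$, and mark perturbed quantities by a prime.
Distances between magnetization vectors converge to the distances between the
variables representing them. The triangle inequality through $m$ gives
\[
\|\mu(t)-\mu(s)\|\le a(t)+a(s),\qquad
\|\mu(t)-\mu'(s)\|\le a(t)+a_{T,\delta}(s).
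\]
This proves the first assertions, and also
\begin{equation}
\|\mu'(s)-\mu\|\le a_{T,\delta}(s).
\label{eq:pertconv}
\end{equation}

Let $\mathcal G$ be generated by $\theta$, $\xi$ and all values of $Z$.
By~(\ref{eq:Phi}), $\mu$ is $\mathcal G$-measurable. So are the late inputs
$y'(s)=\theta+Z\mu'(s)$, $s\ge T$. Although $\mu'(s)$ depends on the local
perturbation, $Z\mu'(s)$ is a value of $Z$ and is independent of it. This
expresses that a cavity field is made by the other sites.

The local perturbation is independent of $\mathcal G$. Given $\mathcal G$, the
early input $e=(\sigma'(0),y'(0),\dots,y'(T-1))$ therefore has a strictly
positive density on $\{\pm1\}\times\mathbb R^T$. By~(\ref{eq:pertconv}), along
a subsequence of times,
\[
\Phi'_t\big(e,y'(T),\dots,y'(t-1)\big)=\mu'(t)\longrightarrow\mu
\quad\text{almost surely.}
\]
By Fubini's theorem, this convergence remains true when the random $e$ is
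replaced by almost any deterministic $e_0$. Fix such an $e_0$, and put
$y_\infty=\theta+Z\mu$. By~(\ref{eq:lip}),
\[
\E\big|\Phi'_t(e_0,y'(T),\dots,y'(t-1))
-\Phi'_t(e_0,y_\infty,\dots,y_\infty)\big|^2
\le\beta^2\sum_{s\ge T}\|\mu'(s)-\mu\|^2 .
\]
The first term on the left tends to $\mu$, and the second is a function of
$y_\infty$ alone. Hence
\begin{equation}
\big\|\mu-\E[\mu\mid y_\infty]\big\|^2
\le\beta^2\sum_{s\ge T}\|\mu'(s)-\mu\|^2 .
\label{eq:condvar}
\end{equation}

Next we let $\delta\to0$. Drive a perturbed and an unperturbed run by the same
thermal noise. Given the past, the mean of
$\|\sigma(t+1)-\sigma'(t+1)\|_N^2$ is at most $2\|h(t)-h'(t)\|_N$. Induction
and~(\ref{eq:bounded}) then show that $\mu'(s)\to\mu(s)$ for each fixed $s$.
By~(\ref{eq:settle}), (\ref{eq:pertconv}) and dominated convergence, the right
side of~(\ref{eq:condvar}) tends to a limit which is at most
$\beta^2\sum_{s\ge T}a(s)^2$. The left side does not depend on $T$, so it is
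zero.
\end{pf}

\section{Results}
\label{sec:results}

\subsection{The TAP equation and the convergence of its iteration}

Put $q=\E\mu^2$. Lemma~\ref{lem:static} identifies $f$ in terms of the
single-spin process:
\begin{equation}
f(y)=\lim_{t\to\infty}\E\big[\sigma^a(t)\mid y_\infty=y\big],
\qquad y_\infty=\lim_{t\to\infty}y(t),
\label{eq:fdef}
\end{equation}
with both limits in $L^2$. If $q=0$ we take $f=0$. Thus $q$ and $f$ depend
only on $\beta$, $k$ and the law of $\theta$. Let $G$ be a standard Gaussian
variable independent of $\theta$, and put $Y=\theta+\beta\sqrt q\,G$.

\begin{theorem}
\label{thm:main}
In either ensemble, for any $\beta>0$ and any $k$, suppose that the dynamics
settles at $m$. Then $\|m\|_N^2\to q=\E f(Y)^2$, and $f$ has a locally
absolutely continuous version. With
\[
\chi=\E f'(Y),\qquad\lambda=\beta^2\,\E f'(Y)^2,
\]
the following statements hold.

\smallskip\noindent
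(a) \emph{TAP equation.} We have
\[
\big\|m-f(\theta+Jm-k\beta^2\chi m)\big\|_N\to0 .
\]
The empirical law of $(\theta_i,(Jm)_i-k\beta^2\chi m_i)$ tends to the law of
$(\theta,\beta\sqrt q\,G)$, and
\begin{equation}
\frac1N\sum_{ij}m_iJ_{ij}m_j\to(1+k)\beta^2q\chi .
\label{eq:sumrule}
\end{equation}

\noindent
(b) \emph{Stability.} We have $\lambda\le\liminf_ta(t)^{2/t}\le1$.

\smallskip\noindent
(c) \emph{Iteration.} Let $x^{-1}=0$, let $x^0$ have fresh independent entries
$\pm\sqrt q$ with fair signs, and put
\begin{equation}
x^{n+1}=f\big(\theta+Jx^n-k\beta^2\chi\,x^{n-1}\big).
\label{eq:iteration}
\end{equation}
Then $\|x^n-m\|_N^2$ tends to a number $d_n\le2a(n)^2$ as $N\to\infty$, and
$d_n^{1/n}\to\lambda$.
\end{theorem}

For $q>0$ and $k\ne-1$, the sum rule~(\ref{eq:sumrule}) determines $\chi$ from
the magnetizations. This is the role played by fluctuation-dissipation
in~(\ref{eq:classical}). The iteration~(\ref{eq:iteration}) never sees $\xi$,
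so part (c) also shows that a state at which the dynamics settles cannot
depend on the random initial configuration. The projection step below is
related to the optimality of message passing among first-order
methods~\cite{CMW}.

\begin{pf}
If $q=0$ all statements are immediate, so let $q>0$. For $0\le r\le q$ define
\[
\psi(r)=\E f(\theta+z)f(\theta+\tilde z),
\]
where $z,\tilde z$ are centred Gaussians, independent of $\theta$, with
variances $\beta^2q$ and covariance $\beta^2r$. The Hermite expansion gives
$\psi(r)=\sum_n\pi_n(r/q)^n$ with $\pi_n\ge0$, and $\psi(q)=q$
by~(\ref{eq:fixed}). Put $r_0=0$ and $r_{t+1}=\psi(r_t)$. This sequence is
nondecreasing.

Let $V_t$ be the span of $\mu(0),\dots,\mu(t)$, and let $p_t$ be the squared
norm of the projection of $\mu$ on $V_t$. By~(\ref{eq:fixed}), $\mu$ is
independent of $\mu(0)=\xi$, so $p_0=0$. By~(\ref{eq:Phi}), every element of
$V_{t+1}$ is a function of $\theta$, $\xi$ and $ZV_t$. The projection of
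$Z\mu$ on $ZV_t$ has variance $\beta^2p_t$, and the remainder is independent
of these variables. Therefore
\[
p_{t+1}\le\big\|\E[f(\theta+Z\mu)\mid\theta,\xi,ZV_t]\big\|^2=\psi(p_t).
\]
By monotonicity $p_t\le r_t$, and so
\begin{equation}
0\le q-r_t\le q-p_t\le\|\mu-\mu(t)\|^2\le a(t)^2 .
\label{eq:compare}
\end{equation}

Thus $r_t\to q$. If $\psi$ is not constant, then $r_t<q$ for all $t$, and the
ratios $(q-r_{t+1})/(q-r_t)\le1$ tend to the left derivative $\psi'(q)$. If
$\psi$ is constant, then $r_1=q$ and $\psi'(q)=0$. In both cases
\[
(q-r_t)^{1/t}\to\psi'(q)=q^{-1}\sum_nn\pi_n\le1 .
\]
Since this sum is finite, $f(\theta+\cdot)$ is in the Gaussian Sobolev space
$H^1$ for almost every $\theta$. Hence $f$ has a locally absolutely continuous
version and $\psi'(q)=\lambda$. With~(\ref{eq:compare}) this proves (b).

Equation~(\ref{eq:stein}) extends to $H^1$. Applied to~(\ref{eq:fixed}) it
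gives $Z^*\mu=\beta^2\chi\mu$. Therefore
\[
Z\mu=\cJ\mu-k\beta^2\chi\mu,\qquad \E[\mu\,\cJ\mu]=(1+k)\beta^2q\chi .
\]
Since $\mu$ represents $m$ and $f$ is bounded and continuous, (a) follows. The
uniform integrability needed for~(\ref{eq:sumrule}) comes
from~(\ref{eq:bounded}).

Finally, (\ref{eq:iteration}) is a computation in the sense of
Lemma~\ref{lem:limit}. In the limit, $Z^*x^0=0$, and induction gives
\[
x^{n+1}=f(\theta+Zx^n),\qquad\|x^{n+1}\|^2=q,\qquad
Z^*x^{n+1}=\beta^2\chi x^n .
\]
Moreover $\E x^0\mu=0$ and $\E x^{n+1}\mu=\psi(\E x^n\mu)$. Hence
$d_n=\|x^n-\mu\|^2=2(q-r_n)$, and (c) follows from~(\ref{eq:compare}).
\end{pf}

\subsection{Where the dynamics settles}

All transition probabilities of~(\ref{eq:glauber}) are positive, so at each
$N$ there is a unique stationary distribution. Let $m^*$ be its vector of
magnetizations.

\begin{theorem}
\label{thm:settle}
There are an absolute constant $\beta_0>0$ and a finite function
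$\Theta(\beta)$ such that, for every $k$, the dynamics settles at $m^*$ in
each of the following cases:
\begin{itemize}
\item[(i)] the Gaussian ensemble with $\beta\le0.36$;
\item[(ii)] the Gaussian ensemble with any $\beta$ and
$|\theta|\ge\Theta(\beta)$ almost surely;
\item[(iii)] the diluted ensemble with $\beta\le\beta_0$.
\end{itemize}
In these cases $a(t)$ decays exponentially. Hence Theorem~\ref{thm:main} holds
for $m^*$, with $\lambda<1$.
\end{theorem}

The proof is in Appendix~\ref{app:settle}. It is a discrete-time gradient
estimate in the spirit of Bakry and \'Emery~\cite{BE}. Spectral criteria for
reversible Ising dynamics~\cite{EKZ,Wang} work with the Gibbs measure, which
is not available here.

\subsection{Comparison with dynamic TAP and the fully asymmetric theory}

Let $M(b)=\E\tanh(b+\beta\sqrt{1-q}\,G)$. For large connectivity, the
stationary equations of~\cite{MS} read $m=M(\theta+Jm)$, and those of dynamic
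TAP are~(\ref{eq:classical}). For $k=0$ and $q>0$,
equation~(\ref{eq:single}) gives $f=M$, so~(\ref{eq:main}) contains the
former. For general $k$ we can compute the leading error of both theories.

\begin{theorem}
\label{thm:four}
Let $\beta\le\min(\beta_0,0.36)$ and $m=m^*$, and put
$\Delta_i=\beta^4(1-q)^2m_i(1-m_i^2)^2$. In either ensemble, with probability
tending to one,
\begin{align*}
\big\|m-M(\theta+Jm)+k^2\Delta\big\|_N&\le C\beta^5,\\
\big\|m-\tanh\big(\theta+Jm-\beta^2(1-q)m\big)-(1-k^2)\Delta\big\|_N
&\le C\beta^5,
\end{align*}
where $C$ is an absolute constant. If $q>0$, then uniformly in $y$
\begin{equation}
f(y)=\tanh y-(1-k)\beta^2(1-q)\tanh y\,\sech^2y+O(\beta^4).
\label{eq:fexp}
\end{equation}
\end{theorem}

The calculation is in Appendix~\ref{app:four}. Unless $\theta=0$ almost
surely, $\|\Delta\|_N$ is of exact order $\beta^4$, because
$\|m-\tanh\theta\|_N=O(\beta)$. So for $0<|k|<1$ and small $\beta$, neither
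earlier equation is exact in a field.

Equation~(\ref{eq:fexp}) also explains why the second-order term of dynamic
TAP does not depend on the symmetry, a fact noted
in~\cite{KappenSpanjers,RoudiHertz}. A fraction $k$ of that term is a true
reaction. The remaining fraction $1-k$ is a change of the nonlinearity.

\section{Conclusion}
\label{sec:conclusion}

In highly connected random networks, the TAP structure does not require
detailed balance. Whenever the parallel dynamics settles, each magnetization
is a fixed function of the local external field plus one Gaussian cavity
field. The associated iteration then converges to the correct vector, so for
this equation convergence and accuracy come together. The function $f$ is not
elementary in general, but it is computed once, from~(\ref{eq:single})
and~(\ref{eq:fdef}), for all samples.

We have not determined the full region in which the dynamics settles. In
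particular, we do not know whether it contains all temperatures when $|k|<1$.
Outside the cases of Theorem~\ref{thm:settle}, a state at which the dynamics
settles may be metastable, and we do not claim that it equals $m^*$. Networks
of fixed connectivity are not covered, since their cavity fields are not
Gaussian.

\appendix

\section{The finite-time limit}
\label{app:limit}

\textit{The bound~(\ref{eq:bounded}).} Up to a diagonal of vanishing norm, a
Gaussian $J$ is a linear combination of independent symmetric and
antisymmetric Gaussian matrices. Norms of polynomials in such matrices
converge to those of their free limits~\cite{Schultz}. The moments of the
limit of $JJ^{\sf T}/\beta^2$ are the Catalan numbers for every $k$, because a
non-crossing pairing always pairs $J$ with $J^{\sf T}$. Hence
$\|J\|_{\rm op}\to2\beta$, and we take $J''=0$.

For the diluted ensemble we use Theorem~2.1 of~\cite{LLV}. Consider a graph on
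$n$ vertices with independent edges of probability at most $d/n$. With
probability at least $1-1/n$ the following holds. If we delete the edges at
any set of at most $10n/d$ vertices, and the largest remaining degree is $d'$,
then the new adjacency matrix is within $C(\sqrt d+\sqrt{d'})$, in operator
norm, of the mean of the original one.

Let $J'$ be $J$ without the links at sites having more than $4c$ neighbours. A
site has this property with probability at most $e^{-c/2}$, so with high
probability there are at most $N/c$ such sites. Split $\sqrt cJ/\beta$ into
its positive and negative parts, above and below the diagonal. Each of the
four parts is a bipartite graph on $2N$ vertices with independent edges, and
their means cancel. This gives $\|J'\|_{\rm op}\le C\beta$. A given site loses
a link with probability $O(ce^{-c/2})$, and its degree has fourth moment
$O(c^4)$. The Cauchy--Schwarz and Markov inequalities give the bound on $J''$.

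\medskip
\textit{Proof of Lemma~\ref{lem:limit}: regularization.} Call a computation
regular if it has two properties. First, each product $Jx_l$ is used or
recorded only through observations $Jx_l+\eta L$, with fresh logistic noise
and $\eta>0$. Second, the limits of its distinct vectors are linearly
independent. Glauber steps respect both properties, since the fresh noise
gives each new spin a positive conditional variance.

Any computation becomes regular if we add $\eta L$ to every other use or
record of a product, and add $\eta$ times fresh signs to every vector of the
second stage. A bounded continuous function is continuous in mean square on
arguments of bounded second moment. By induction, (\ref{eq:bounded}) and
$\|\cJ\|\le2\beta$, the effect of these changes vanishes as $\eta\to0$, both
for large $N$ and in the limit. It is therefore enough to treat regular
computations.

\medskip
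\textit{Gaussian conditioning}~\cite{Bolthausen}. Take the Gaussian ensemble
and add independent diagonal entries of variance $(1+k)\beta^2/N$. Its law is
then invariant under orthogonal conjugation. We show by induction that the
lemma holds, with a failure probability exponentially small in $N$ for each
test function and tolerance.

Orthonormalize the distinct vectors in order of appearance, for
$\langle x,x'\rangle_N=x\cdot x'/N$. By regularity the resulting
$e_1,\dots,e_p$ have bounded entries, outside an exponentially unlikely event.
Condition on all local data and on $Je_1,\dots,Je_{p-1}$. These determine
$e_p$. In a basis extending $e_1,\dots,e_p$, the first $p-1$ columns of $J$
are known. The entry $(l,p)$, $l<p$, has conditional mean $k$ times the entry
$(p,l)$, and the entries $(l,p)$, $l\ge p$, retain their original law. Thus
\[
Je_p=\beta\gamma_p+k\sum_{l<p}\langle e_p,Je_l\rangle_N\,e_l
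+\sum_{l\le p}\varepsilon_le_l ,
\]
where $\gamma_p$ is a standard Gaussian vector independent of the past, and
the $\varepsilon_l$ are centred Gaussians of variance $O(1/N)$.

We have $\|J\|_{\rm op}\le C\beta$ outside an exponentially unlikely event, so
the induction hypothesis gives $\langle e_p,Je_l\rangle_N\to\E[e_p\cJ e_l]$.
This equals $\E[e_pZe_l]$, because $Z^*e_l$ lies in the span of
$e_1,\dots,e_{l-1}$. The first sum therefore has the limit $kZ^*e_p$. The term
$\beta\gamma_p$ corresponds to $Ze_p$, which is independent of the local data
and of $Ze_1,\dots,Ze_{p-1}$. Hoeffding's inequality gives convergence of the
enlarged empirical law at an exponential rate. The next vector is an almost
everywhere continuous function of these variables and the local data, so the
induction continues.

\medskip
\textit{Change of ensemble.} We transfer the exponential bound by Lindeberg's
method, as was done for Langevin dynamics in~\cite{DLZ}. Fix the local data
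other than the logistic noises, and fix the values $O_{\alpha,i}$ of all
observations. These determine the bounded vectors $x_l$. The joint density of
the observations is $\E_JW(J)$, where
\[
W(J)=\prod_{\alpha,i}\varrho_\alpha\big(O_{\alpha,i}-(Jx_{l(\alpha)})_i\big)
\]
and the $\varrho_\alpha$ are logistic densities. Their logarithms have bounded
derivatives of orders one to three. As a function of one pair
$u=(J_{ij},J_{ji})$, the derivatives of $W$ up to order three are therefore
bounded by $Ce^{C|u|}W(0)$, with $C$ depending only on the computation.

In both ensembles $u$ is centred and $\E|u|^3e^{C|u|}=o(1/N)$, and the second
moments agree up to $o(1/N)$. By Taylor's formula, changing the law of one
pair multiplies $\E_JW$ by $1+o(1/N)$, uniformly. Removing one diagonal entry
multiplies it by $1+O(1/N)$. The total factor is $e^{o(N)}$, so exponentially
unlikely events remain so. This proves the lemma in both ensembles.
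\hfill$\square$

\section{The relaxation estimate}
\label{app:settle}

Fix $J$ and the fields. Let $P$ be the transition operator, and let
$VF=P(F^2)-(PF)^2$ be the one-step variance. Write $\sigma^j$ for $\sigma$ with
spin $j$ reversed, and $\nabla_jF(\sigma)=(F(\sigma^j)-F(\sigma))/2$. Let
$S(\sigma)$ be the diagonal matrix with entries $s_i=\sech h_i(\sigma)$, and
put
\[
A_{ij}(\sigma)=\frac{\tanh h_i(\sigma^j)-\tanh h_i(\sigma)}{s_i},\qquad
u=\max_{\sigma,j}\sum_iA_{ij}(\sigma)^2 .
\]
Here $|\cdot|$ is the unnormalized Euclidean norm. We claim that for every
function $F$ and every diagonal matrix $D$,
\begin{equation}
|D\nabla PF(\sigma)|^2\le
\|A(\sigma)D\|_{\rm op}^2\,\frac{e^u-1}{4u}\,VF(\sigma).
\label{eq:grad}
\end{equation}

Expand $F(\tau)=\sum_IF_I\prod_{i\in I}(\tau_i-\tanh h_i)/s_i$ in the
orthonormal basis of the product measure $P(\sigma,\cdot)$. Then
\[
VF(\sigma)=\sum_{I\ne\emptyset}F_I^2,\qquad
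2\nabla_jPF(\sigma)=\sum_{I\ne\emptyset}F_I\prod_{i\in I}A_{ij}.
\]
For a unit vector $v$, summing first over $i_1$ gives
\[
\sum_{|I|=n}\Big(\sum_jv_jD_{jj}\prod_{i\in I}A_{ij}\Big)^2
\le\frac1{n!}\sum_{i_1,\dots,i_n}
\Big(\sum_j(AD)_{i_1j}\,v_jA_{i_2j}\cdots A_{i_nj}\Big)^2
\le\|AD\|_{\rm op}^2\frac{u^{n-1}}{n!}.
\]
Summing over $n\ge1$ and applying Cauchy--Schwarz proves~(\ref{eq:grad}).

The Efron--Stein inequality for $P(\sigma,\cdot)$ reads
$VH(\sigma)\le\sum_\tau P(\sigma,\tau)|S(\sigma)\nabla H(\tau)|^2$. Taking
$H=PF$ and using~(\ref{eq:grad}), we get
\[
\max V(PF)\le\kappa\max VF,\qquad
\kappa=\frac{e^u-1}{4u}\max_{\sigma,\tau}\|A(\tau)S(\sigma)\|_{\rm op}^2 .
\]
For $F(\sigma)=v\cdot\sigma$ with $|v|=1$ we have $VF\le1$. Hence
$|\nabla P^{t+1}F|^2\le B\kappa^t$, where
$B=\max_\sigma\|A(\sigma)\|_{\rm op}^2(e^u-1)/4u$. By Jensen's inequality the
same bound holds for the gradient of the multi-affine extension to
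$[-1,1]^N$, a set of diameter $2\sqrt N$. So the magnetizations started from
any two configurations satisfy
\begin{equation}
\|m^\sigma(t+1)-m^\tau(t+1)\|_N\le2\sqrt{B\kappa^t}.
\label{eq:forget}
\end{equation}
Both $m^*$ and $m^{T,\delta}(T+t+1)$ are averages of the vectors
$m^\sigma(t+1)$. It therefore suffices to obtain~(\ref{eq:forget}), up to
$o(1)$ for each fixed $t$ and with probability tending to one, for constants
$B<\infty$ and $\kappa<1$.

With $x=-2J_{ij}\sigma_j$ we have, uniformly in $h_i$,
\begin{equation}
A_{ij}=\frac{\sinh x}{\cosh(h_i+x)}=s_ix-s_i\tanh(h_i)\,x^2+O(|x|^3).
\label{eq:Aexp}
\end{equation}
In both ensembles $\max|J_{ij}|\to0$. Let $d$ be the largest Euclidean norm of
a row or column of $J$. By Schur's test, a matrix with entries bounded in
modulus by $J_{ij}^2$ has norm at most $d^2$. Since
$|s_i\tanh h_i|\le\frac12$,
\begin{equation}
\|A\|_{\rm op}\le2\|J\|_{\rm op}+(2+o(1))d^2,\qquad u\le(4+o(1))d^2 .
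\label{eq:Anorm}
\end{equation}

\textit{Case (i).} Here $\|J\|_{\rm op}\to2\beta$ and $d\to\beta$. Thus
\[
\kappa\le B\le(2\beta+\beta^2)^2\,\frac{e^{4\beta^2}-1}{4\beta^2}+o(1),
\]
and the main term is below $0.95$ for $\beta\le0.36$.

\textit{Case (ii).} The bounds on $B$ and $u$ still hold. Since
$\|J\sigma\|_N\le3\beta$, every $\sigma$ has at most $\alpha N$ sites with
$|h_i|<\Theta/2$, where $\alpha=36\beta^2/\Theta^2$. At all other sites
$s_i\le\sech(\Theta/2)$. A bilinear form of $J$ in unit vectors has variance
at most $2\beta^2/N$. A union bound over supports and nets then shows that all
submatrices with at most $\alpha N$ rows and columns have norm at most
$C\beta\sqrt{\alpha\log(e/\alpha)}$. So the linear term in~(\ref{eq:Aexp})
contributes at most
\[
C\beta\big(\sqrt{\alpha\log(e/\alpha)}+\sech(\Theta/2)\big)
\]
to $\|A(\tau)S(\sigma)\|_{\rm op}$. The remainder has entries
$O(J_{ij}^2s_j(\sigma))$. With high probability
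$\max_j\sum_iJ_{ij}^4\le4\beta^4/N$, so its squared Frobenius norm is at most
$C\beta^4(\alpha+\sech^2(\Theta/2))$. Hence $\kappa\le\frac12$ once $\Theta$
is large enough in terms of $\beta$.

\textit{Case (iii).} Let $P'$ be the transition operator for $J'$.
By~(\ref{eq:bounded}) and~(\ref{eq:Anorm}), it has $\kappa\le B\le\frac12$ if
$\beta_0$ is small. The multi-affine extension gives
$|(P-P')H(\sigma)|\le|J''\sigma|\max|\nabla H|$. Insert this in
\[
P^tF-P'^{\,t}F=\sum_{s<t}P^{t-1-s}(P-P')P'^{\,s}F .
\]
The magnetizations for $J$ and $J'$ then differ by $o(1)$ in $\|\cdot\|_N$,
uniformly in the initial configuration. So~(\ref{eq:forget}) holds for $J$ up
to $o(1)$. This proves Theorem~\ref{thm:settle}. \hfill$\square$

\section{The calculation to fourth order}
\label{app:four}

We work with one unperturbed copy in~(\ref{eq:single}). The subscript $y$
denotes conditioning on $\xi$ and $y$. All error terms are uniform in time and
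in these variables.

Let $D(t,s)$ be the Lipschitz constant of the thermal mean of $\sigma(t)$, at
fixed $w$, with respect to the input at time $s$. Then $|R|\le D$. Coupling
through the same noise $L$ gives
\[
D(t+1,s)\le\mathbf 1_{s=t}+\beta^2\sum_{r<t}D(t,r)D(r,s).
\]
For $\beta\le\frac12$, induction yields
\begin{equation}
\sum_sD(t,s)\le2,\qquad\sum_{s<t-1}D(t,s)\le4\beta^2 .
\label{eq:D}
\end{equation}
The field in~(\ref{eq:single}) is $h(t)=b(t)+w(t)+v(t)$, where
\[
b(t)=\theta+\cJ\mu(t)=y(t)+k\beta^2\sum_{s<t}R(t,s)\mu(s),\qquad
v(t)=k\beta^2\sum_{s<t}R(t,s)\big(\sigma(s)-\mu(s)\big).
\]
Here $|v(t)|\le4\beta^2$, and $w(t)$ has variance $\beta^2(1-q_t)$ with
$q_t=\E\mu(t)^2$. It follows that $\mu(t+1)=\tanh b(t)+O(\beta^2)$, and that
$R(t,t-1)=\E\sech^2h(t-1)=1-q_t+O(\beta^2)$. With~(\ref{eq:D}),
\begin{align}
v(t)&=k\beta^2(1-q_t)\big(\sigma(t-1)-\mu(t-1)\big)+O(\beta^4),
\label{eq:v}\\
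b(t)&=y(t)+k\beta^2(1-q_t)\mu(t-1)+O(\beta^4).\label{eq:b}
\end{align}

Put $\gamma(t,r)=\E\Cov_y(\sigma(t),\sigma(r))$, so that
$\E w(t)w(r)=\beta^2\gamma(t,r)$ and $|\gamma|\le1$. For a smooth
$1$-Lipschitz $\varphi$ and $s\le t$, Gaussian interpolation gives
\begin{equation}
\big|\Cov_y\big(\varphi(w(t)),\sigma(s)\big)\big|
\le\beta^2\sum_{r<s}|\gamma(t,r)|\,D(s,r).
\label{eq:cov}
\end{equation}
The right side is $O(\beta^2)$. Since $v=O(\beta^2)$, we get
$\Cov_y(\sigma(t+1),\sigma(s))=\Cov_y(\tanh h(t),\sigma(s))=O(\beta^2)$. Thus
$\gamma=O(\beta^2)$ off the diagonal, and~(\ref{eq:cov}) improves to
$O(\beta^4)$.

Now expand $\mu(t+1)=\E_y\tanh(b+w+v)$ in $v$. The linear term is
$O(\beta^6)$ by the improved~(\ref{eq:cov}), and so is the cubic remainder.
The quadratic term is $\frac12\tanh''(b)\,\E_yv^2+O(\beta^5)$.
Insert~(\ref{eq:v}) and let $t\to\infty$. With $b=\theta+\cJ\mu$ and
$\omega=\beta^2(1-q)$, we obtain almost surely
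\begin{equation}
\mu=M(b)-k^2\omega^2\mu(1-\mu^2)^2+O(\beta^5).
\label{eq:first}
\end{equation}
Put $p=\tanh b$. Taylor's formula gives
\[
M(b)=p-\omega p(1-p^2)+\omega^2p(1-p^2)(2-3p^2)+O(\beta^6).
\]
In particular $\mu=p-\omega p(1-p^2)+O(\beta^4)$, and therefore
\[
\tanh(b-\omega\mu)=p-\omega p(1-p^2)+\omega^2p(1-p^2)(1-2p^2)+O(\beta^6).
\]
The two expansions differ by $\omega^2\mu(1-\mu^2)^2+O(\beta^6)$. As $\mu$
represents $m^*$, this and~(\ref{eq:first}) give the two bounds of
Theorem~\ref{thm:four}.

Finally, (\ref{eq:b}) gives $b=y_\infty+k\omega\mu+O(\beta^4)$. Substituting
this in the expansion of $\mu$ gives~(\ref{eq:fexp}) for almost every $y$, and
then for every $y$ by continuity. \hfill$\square$

\end{document}
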